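# A Short Proof of the π-Backdoor Theorem for Causal Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who copies an expert without seeing what the expert sees may earn a different reward. Zhang, Kumor and Bareinboim showed that a causal diagram guarantees successful imitation exactly when it has a π-backdoor admissible set. The hard direction is necessity, which they prove by projecting the diagram, building a counterexample on a subgraph of the projection, and transferring it back. We give a direct proof in which one equation defines the counterexample on the original diagram. Summing the equation over the nodes shows that the expert always succeeds. Flipping its random bits shows that every imitator succeeds half the time. The only outside result used in proving the theorem is the soundness of d-separation, and necessity does not use even that.

## 1 Introduction

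Learning from demonstrations is attractive when good behavior is easier to exhibit than to specify. It can fail when the demonstrator acts on information that the learner lacks. Zhang, Kumor and Bareinboim [19, Thm. 2] characterized the causal diagrams in which this failure can be avoided, through a variant of the backdoor criterion [13]. Their theorem has since been extended to sequences of actions [9], inverse reinforcement learning [15] and context-specific independence [7]. It also underlies recent expositions and algorithms [1, 17].

As an illustration, suppose a pilot must steer according to a latent wind direction $L$. A gauge shows $Z\gets L\oplus U$, where $U$ is a calibration fault known to the pilot. Here $L,U$ are independent fair bits and $\oplus$ is addition modulo 2. The pilot chooses $X\gets Z\oplus U$, and the reward is $Y\gets I_{\{X=L\}}$. The pilot always earns 1. Since $Z$ is independent of $L$, every policy $\pi(x|z)$ earns $1/2$ on average.

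The difficulty is to build such an example in *every* diagram that violates the criterion. The proof in [19, Appendices A and B] has five steps:

1. Pass to a latent projection, using the fact that it preserves d-connection [18].
2. Extract a subgraph with five structural properties.
3. Analyze a parity model on that subgraph.
4. Dispose of the remaining covariates by a value-of-information result [8].
5. Return to the original diagram by an equivalence theorem for projected models [11].

We replace these steps by one construction. Random bits are placed on the *arrows* of an active path, and their running sum travels to the reward in a separate coordinate. The path and the routes to the reward may then overlap in any way, so the graph needs no preparation. A single symmetry fixes everything the learner can see, so all covariates and all policies are handled at once.

Several ingredients are borrowed. The candidate adjustment set and the idea of adding parities along a tree toward the reward come from [19], and parity counterexamples are older [16]. Putting a key on each edge and having each node report the sum of its keys is Chaum's dining cryptographers protocol [3]; see [14] for secret communication in directed networks. Counterexamples along active paths also appear in work on the value of information [6, 2], and [2] uses product domains where paths intersect.

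Our contributions are the following. (1) We give a short proof of the full π-backdoor theorem, with no projection, subgraph extraction or value-of-information argument. (2) We show that the same model makes the imitator's loss as close to total as desired. (3) We observe that necessity can also be derived without any parity computation, if the completeness of d-separation is taken as known. All proofs are in Appendix A, and (1) does not depend on (2) or (3).

### 1.1 Preliminaries

A *causal diagram* $\mathcal G$ is a finite directed acyclic graph (DAG) on endogenous variables $\mathbf V$, together with some bi-directed arrows. The sets of ancestors $An(\cdot)$ and descendants $De(\cdot)$ include their arguments. Deleting the directed arrows that start at $X$ gives $\mathcal G_{\underline X}$.

A *structural causal model* (SCM) has finitely many mutually independent exogenous variables and a mechanism $V\gets f_V(Pa_V,U_V)$ for each $V\in\mathbf V$. It is *compatible* with $\mathcal G$ if $Pa_V$ is the set of parents of $V$, and two mechanisms share an exogenous variable only when a bi-directed arrow joins their nodes. As in [19], a mechanism may ignore some of its arguments, and the diagram does not restrict domains. We allow any standard Borel domains. A subset $\mathbf O\subseteq\mathbf V$ is observed and the rest is latent.

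A *path* repeats no node and may traverse arrows in either direction. A *collider* is an interior node at which two arrowheads of the path meet. A path is *active* given $\mathbf Z$ if all its colliders are in $An(\mathbf Z)$ and none of its other nodes is in $\mathbf Z$. Two sets are *d-separated* by $\mathbf Z$ if no active path joins them.

Let $\mathcal D$ be the DAG obtained from $\mathcal G$ by replacing each $V\leftrightarrow W$ with $V\leftarrow U\rightarrow W$, for a new exogenous node $U$. Active paths between endogenous nodes correspond under this replacement.

We use one textbook fact.

**Soundness of d-separation** ([13, Thm. 1.2.4]; see [10] for general domains). *Suppose each node of a DAG is a function of its parents and its own noise, and the noises are independent. Then sets that are d-separated by $\mathbf Z$ are conditionally independent given $\mathbf Z$.*

## 2 Imitability and the π-Backdoor Criterion

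We adopt the setting of [19]. There is an observed action $X$, a latent reward $Y\in De(X)$, and a set of covariates $\mathbf C\subseteq\mathbf O\setminus De(X)$, written $Pa(\Pi)$ in [19]. The policy space $\Pi$ consists of all conditional distributions $\pi(x|\mathbf c)$. The intervention $do(\pi)$ replaces $f_X$ by a draw from $\pi(\cdot|\mathbf C)$ made with fresh randomness.

**Definition 1** (Imitability [19]). $P(y)$ is *imitable* w.r.t. $\langle\mathcal G,\Pi\rangle$ if one can compute from $P(\mathbf o)$ a policy $\pi\in\Pi$ such that $P(y|do(\pi))=P(y)$, whichever compatible model generated $P(\mathbf o)$.

**Definition 2** (π-Backdoor [19]). A set $\mathbf Z\subseteq\mathbf C$ is *π-backdoor admissible*, or simply *admissible*, if it d-separates $X$ from $Y$ in $\mathcal G_{\underline X}$.

**Theorem 1** ([19, Thm. 2]). *$P(y)$ is imitable w.r.t. $\langle\mathcal G,\Pi\rangle$ if and only if an admissible set exists. For every admissible $\mathbf Z$, the policy $\pi(x|\mathbf c)=P(x|\mathbf z)$ imitates the expert.*

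### 2.1 Imitation by Resampling

Sufficiency is the familiar backdoor argument. We include a proof so that do-calculus is not needed.

**Lemma 1.** *If $\mathbf Z$ is admissible and $\pi(x|\mathbf c)=P(x|\mathbf z)$, then $P(y|do(\pi))=P(y)$ in every compatible model.*

The reason is that, given $\mathbf Z$, the expert's action is independent of everything else needed to compute the reward. Redrawing the action therefore does no harm.

### 2.2 Non-Imitability from Private Paths

Write $\mathbf A=An(Y)_{\mathcal D}$. Note that $X\in\mathbf A$ and that $Y$ has no child in $\mathbf A$.

**Definition 3** (Private Path). A path from $X$ to $Y$ in $\mathcal D$ is *private* if all its nodes are in $\mathbf A$ and none of its arrows starts in $\mathbf C\cup\{X\}$.

In the pilot example, $X\leftarrow U\rightarrow Z\leftarrow L\rightarrow Y$ is private. The next lemma is the easy half of the pruning test for d-separation [5, Ch. 4].

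**Lemma 2.** *If $\mathbf C\cap\mathbf A$ is not admissible, then there is a private path.*

**The model.** Fix a private path $p$. Give each arrow $e$ of $p$ an independent fair bit $K_e$, its *key*, drawn by the node where $e$ starts. For each $W\in\mathbf A\setminus\{Y\}$, choose any child $\mathrm{next}(W)\in\mathbf A$. For $V\in\mathbf A$, define

$$
S_V\;=\;\bigoplus_{e\in p:\ e\text{ touches }V}K_e\ \ \oplus\bigoplus_{W:\ \mathrm{next}(W)=V}S_W. \tag{1}
$$

The value of a node $V\in\mathbf A\setminus\{Y\}$ is $S_V$ together with the keys that $V$ draws. The reward is $Y=I_{\{S_Y=0\}}$. Nodes outside $\mathbf A$ equal $0$.

**Lemma 3.** *This model is compatible with $\mathcal G$. In it, $\mathbb E[Y]=1$, while $\mathbb E[Y|do(\pi)]=1/2$ for every $\pi\in\Pi$.*

The action, the reward and the covariates draw no keys, so they are all binary. If larger domains are prescribed for them, name two values 0 and 1 and let the mechanisms read any other value as 0.

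To see why the keys are kept apart from the running sum, consider the private path

$$X\leftarrow U_1\rightarrow Z_1\leftarrow U_2\rightarrow Z_2\leftarrow L\rightarrow Y$$

with further arrows $Z_1\to L$, $Z_2\to Y$, $X\to Y$, and with $\mathbf C=\{Z_1,Z_2\}$. If each endogenous node were simply the parity of its parents, then $L$ would send $Z_1$ to $Y$ twice and the two copies would cancel. The reward would be the fair coin $U_1\oplus U_2$, which a random policy imitates.

In our model, number the keys $K_1,\dots,K_6$ along the path. Let $\mathrm{next}$ send $U_1,U_2,Z_1$ to $X,Z_2,L$ respectively, and the remaining nodes to $Y$. Then $Z_1=K_2\oplus K_3$, $Z_2=K_3\oplus K_5$ and $S_Y=X\oplus K_2$. The expert plays $X=K_2$, a bit about which the covariates say nothing.

## 3 Extensions of the Construction

By Lems. 1–3, $P(y)$ is imitable exactly when there is no private path. This restates the known single d-separation test [19, 7] as a connectivity test. Larger keys show that the failure of imitation can be nearly total.

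**Corollary 1.** *If there is no admissible set, then for every integer $q\ge2$ some compatible model with $Y\in\{0,1\}$ has $\mathbb E[Y]=1$ and $\mathbb E[Y|do(\pi)]=1/q$ for all $\pi\in\Pi$.*

Carrying information to the reward in a separate coordinate also works without parities. It turns any conditional dependence of the following kind into a counterexample.

**Proposition 1.** *Let $\mathbf Z=\mathbf C\cap\mathbf A$. Suppose $X$ and $Y$ are dependent given $\mathbf Z$ in some SCM that is compatible with $\mathcal G_{\underline X}$ and has finite endogenous domains. Then in some model compatible with $\mathcal G$, no policy reproduces $P(y)$.*

Every DAG admits a binary Bayesian network whose conditional independences are exactly its d-separations [12]. Applied to $\mathcal D_{\underline X}$, this supplies the hypothesis of Prop. 1 whenever $\mathbf Z$ is not admissible, and so gives a second proof of necessity. The proof through Lem. 3 has the advantage of needing no such theorem.

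## 4 Conclusion

The necessity of the π-backdoor criterion follows from two properties of Eq. (1). Each key occurs at two nodes, so the expert's sum vanishes. Each interior node of the path touches two keys, so flipping all the keys is invisible to the learner. We have treated a single action, and we leave open whether a similar argument proves the sequential criterion of [9].

## Broader Impact

This work is theoretical. Corol. 1 is a caution for practice: when the criterion fails, the diagram alone does not guarantee the imitator any positive fraction of the expert's reward.

## References

[1] E. Bareinboim, J. Zhang, and S. Lee. An introduction to causal reinforcement learning. arXiv:2606.24160, 2026.

[2] R. Carey, S. Lee, and R. J. Evans. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883, 2024.

[3] D. Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. *Journal of Cryptology*, 1:65–75, 1988.

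[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[5] A. Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

[6] T. Everitt, P. A. Ortega, E. Barnes, and S. Legg. Understanding agent incentives using causal influence diagrams. Part I: Single action settings. arXiv:1902.09980, 2019.

[7] F. Jamshidi, S. Akbari, and N. Kiyavash. Causal imitability under context-specific independence relations. In *NeurIPS*, 2023.

[8] D. Koller and N. Friedman. *Probabilistic Graphical Models*. MIT Press, 2009.

[9] D. Kumor, J. Zhang, and E. Bareinboim. Sequential causal imitation learning with unobserved confounders. In *NeurIPS*, 2021.

[10] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[11] S. Lee and E. Bareinboim. Structural causal bandits with non-manipulable variables. In *AAAI*, 2019.

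[12] C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

[13] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

[14] J. Renault, L. Renou, and T. Tomala. Secure message transmission on directed networks. *Games and Economic Behavior*, 2014.

[15] K. Ruan, J. Zhang, X. Di, and E. Bareinboim. Causal imitation learning via inverse reinforcement learning. In *ICLR*, 2023.

[16] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

[17] E. Tagor, M. Li, and E. Bareinboim. Scalable causal imitation learning. arXiv:2607.17003, 2026.

[18] J. Tian. *Studies in Causal Reasoning and Learning*. PhD thesis, UCLA, 2002.

[19] J. Zhang, D. Kumor, and E. Bareinboim. Causal imitation learning with unobserved confounders. In *NeurIPS*, 2020. arXiv:2208.06267.

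## A Proofs

### A.1 The π-Backdoor Theorem

**Lemma 1.** *If $\mathbf Z$ is admissible and $\pi(x|\mathbf c)=P(x|\mathbf z)$, then $P(y|do(\pi))=P(y)$ in every compatible model.*

*Proof.* Fix a model, and let $\mathcal H$ be $\mathcal G_{\underline X}$ with all of the model's exogenous variables drawn as nodes, in place of the bi-directed arrows. Let $\mathbf N$ be the set of exogenous variables that have a directed path to $Y$ avoiding $\mathbf Z\cup\{X\}$. Substituting mechanisms backward from $Y$ gives $Y=g(X,\mathbf Z,\mathbf N)$, with the same $g$ under every policy.

In $\mathcal H$, the set $\mathbf Z$ d-separates $X$ from $\mathbf N$. Otherwise, follow an active path from $X$ toward some $U\in\mathbf N$ until it first meets the above directed path from $U$ to $Y$, and continue along that path. The result is an active path from $X$ to $Y$, contradicting admissibility.

Feeding the children of $X$ a constant in place of $X$ gives a model with DAG $\mathcal H$ and leaves $(X,\mathbf Z,\mathbf N)$ unchanged. By soundness, the expert's action therefore has conditional law $P(x|\mathbf z)$ given $(\mathbf Z,\mathbf N)$. So does the policy's action, and the policy does not affect $(\mathbf Z,\mathbf N)$. Hence $g(X,\mathbf Z,\mathbf N)$ has the same law in both cases. ∎

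**Lemma 2.** *If $\mathbf C\cap\mathbf A$ is not admissible, then there is a private path.*

*Proof.* Take a path $p$ from $X$ to $Y$ in $\mathcal D_{\underline X}$ that is active given $\mathbf C\cap\mathbf A$. Following the arrows of $p$ forward from any of its nodes leads to $X$, to $Y$ or to a collider. All of these are in $\mathbf A$, so $p$ lies in $\mathbf A$. A node of $p$ in $\mathbf C$ is thus in $\mathbf C\cap\mathbf A$ and must be a collider, so no arrow of $p$ starts there. No arrow of $\mathcal D_{\underline X}$ starts at $X$. ∎

**Lemma 3.** *The model defined by Eq. (1) is compatible with $\mathcal G$. In it, $\mathbb E[Y]=1$, while $\mathbb E[Y|do(\pi)]=1/2$ for every $\pi\in\Pi$.*

*Proof.* Each term on the right of Eq. (1) is either a key drawn by $V$ or part of the value of a parent of $V$ in $\mathcal D$. Each node is therefore a function of its parents and its own independent noise. In particular, the exogenous nodes of $\mathcal D$ are independent, and the model is compatible with $\mathcal G$.

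*The expert.* Sum Eq. (1) over $V\in\mathbf A$. Each key occurs twice, and each $S_W$ with $W\ne Y$ occurs once on each side. What remains is $S_Y=0$.

*The imitator.* Under $do(\pi)$, the equation at $X$ is replaced by $S_X=X=h(\mathbf C,R)$, where the policy's randomness $R$ is independent of the keys. The system is still acyclic, since $\mathbf C$ contains no descendant of $X$. Covariates draw no keys, so each of them is either $0$ or some $S_V$ with $V\neq Y$.

Now fix $R$ and flip every key. A node other than $X$ and $Y$ touches zero or two arrows of $p$, so its sum of keys is unchanged. The new equation at $X$ contains no key, and no equation reads $S_Y$ on its right side. By induction in causal order, every $S_V$ with $V\ne Y$ is unchanged. But $Y$ touches exactly one arrow of $p$, so $S_Y$ flips. Since the flip preserves the joint law of $R$ and the keys, $S_Y$ is a fair bit. ∎

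**Theorem 1.** *$P(y)$ is imitable w.r.t. $\langle\mathcal G,\Pi\rangle$ if and only if an admissible set exists. For every admissible $\mathbf Z$, the policy $\pi(x|\mathbf c)=P(x|\mathbf z)$ imitates the expert.*

*Proof.* If $\mathbf Z$ is admissible, then $P(x|\mathbf z)$ is computable from $P(\mathbf o)$, and it imitates the expert by Lem. 1. If no set is admissible, then in particular $\mathbf C\cap\mathbf A$ is not. Lems. 2 and 3 then give a compatible model in which every policy fails. ∎

### A.2 The Extensions

*Proof of Corol. 1.* Take a private path from Lem. 2, and let the keys be uniform on $\mathbb Z/q\mathbb Z$. Read Eq. (1) modulo $q$, counting $K_e$ with a plus sign at the end of $e$ nearer to $X$ along the path, and with a minus sign at the other end. Summing again gives $S_Y=0$ for the expert.

Under a policy, add the same $t$ to every key. As in Lem. 3, every $S_V$ with $V\ne Y$ is unchanged, while $S_Y$ decreases by $t$. Hence $S_Y$ is uniform and equals $0$ with probability $1/q$. ∎

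*Proof of Prop. 1.* Write $V^\circ$ for the variables of the given model, and keep its exogenous variables. All ancestors below are taken in $\mathcal G$. Make the endogenous nodes outside $An(Y)$ constant. For $V\in An(Y)$, set $V=(V^\circ,T_V)$. The first coordinate is computed by the old mechanism from the parents' first coordinates. The list $T_V$ holds $W^\circ$ for each $W\in(\mathbf Z\cup\{X\})\cap An(V)$, and each entry with $W\ne V$ is copied from a fixed parent whose list contains it. This model is compatible with $\mathcal G$, and for the expert $T_Y=(X^\circ,\mathbf Z^\circ)$.

Under $do(\pi)$, the pair $(Y^\circ,\mathbf Z^\circ)$ is unchanged, because no old mechanism reads $X$. The policy's input is a function of $\mathbf Z^\circ$, and $T_Y$ is a function of $\mathbf Z^\circ$ and the action. Thus $T_Y$ is independent of $Y^\circ$ given $\mathbf Z^\circ$. Writing $\mathrm I$ for mutual information, the data processing inequality [4, Thm. 2.8.1] and the assumed dependence give

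$$
\mathrm I_{do(\pi)}(Y^\circ;T_Y)\;\le\;\mathrm I(Y^\circ;\mathbf Z^\circ)\;<\;\mathrm I(Y^\circ;X^\circ,\mathbf Z^\circ)\;=\;\mathrm I_{\mathrm{expert}}(Y^\circ;T_Y).
$$

So the reward $Y=(Y^\circ,T_Y)$, whose finitely many values may be labeled by distinct real numbers, has a different law under every policy than under the expert. ∎
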